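# HOW CLOSE CAN FREQUENTIST MODEL AVERAGING COME TO THE ORACLE?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A model averaging estimator of a focus parameter is commonly judged against an oracle that knows which candidate model is correct. How well the oracle can be imitated has been known only for special candidate sets. For a general set of $M$ models, the available upper and lower bounds differ by a factor $\log M$, which can be of the order of the number of regressors. In this paper we determine the smallest attainable ratio of mean squared error to oracle variance, up to a factor of order $\log\log M$. The result holds for every linear focus parameter and every set of submodels of a well-conditioned Gaussian linear model. The ratio is governed by a convex program, and a model averaging estimator built from its solution attains the upper bound. The same method gives, up to one logarithm of the dimension, the minimax risk of a linear functional over any solid orthosymmetric set, convex or not. When all subsets are candidates, we remove the logarithmic gap and give the order of the ratio in closed form. Plug-in mean squared error weights can miss the optimal ratio by a polynomial factor.

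**Keywords:** Adaptive estimation; Bias-variance trade-off; Focus parameter; Gaussian width; Oracle inequality.

## 1 Introduction

An analyst who wants to estimate one quantity, such as the mean response of a new patient, usually has many plausible regression models to choose from. If the correct one were known, fitting it could be far more precise than fitting the full model. Frequentist model averaging tries to recover this precision by weighting the candidates according to the data; see Hjort and Claeskens (2003) and Liang et al. (2011).

Mitra et al. (2018) formulated the problem with no restriction on the candidate set and no assumption that the biases are small. They chose weights by minimizing an estimated mean squared error (MSE), and in simulations their estimator came close to the oracle fit. They left open whether this is so in general. We study the underlying question: given the design, the focus parameter and the candidate set, how close to the oracle can any estimator be?

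For estimating the whole mean vector, much is known. With $q$ orthogonal regressors and all subsets as candidates, the unavoidable ratio is about $2\log q$ (Foster and George, 1994; Peng, 2025). Cui and Yang (2026) study oracle risks for non-nested candidates.

For a single focus parameter the theory is less complete. Over a convex parameter set, linear estimators are nearly minimax (Ibragimov and Khasminskii, 1984; Donoho, 1994). Adapting to nested models costs a logarithm (Lepski, 1990; Brown and Low, 1996), and Armstrong et al. (2025) compute optimal combinations of restricted and unrestricted estimators. For unions of $M$ convex sets, Cai and Low (2004, 2005) and Juditsky and Nemirovski (2020) give estimators that are optimal up to factors logarithmic in $M$. Such a guarantee says little when $M$ is exponential in $q$. Sharp rates for exponentially many models have been found under sparsity, by Collier et al. (2017, 2018) for the sum of the coefficients and by Xie and Huang (2025) for unequal loadings. Those arguments use the particular structure of sparse models.

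Our main theorem needs no structure in the candidate set. To each candidate we assign a linear estimator that is unbiased when that candidate is correct. We choose these estimators jointly, so that their penalized maximum under pure noise is as small as possible. The resulting number determines the optimal ratio up to the condition number of the design and a factor of order $\log\log M$. The main work is the lower bound, which requires a hard prior for an arbitrary family of models. A contraction argument shows that the dual of our program has a nonnegative solution. We then prove that two independent copies of a nonnegative sub-Gaussian vector have a small inner product, in the sense of exponential moments.

Several ingredients come from earlier work. Pairwise comparison of estimators is due to Lepski (1990) and Goldenshluger and Lepski (2008), and our min–max form follows Juditsky and Nemirovski (2020). The risk inequality is a mixture version of that of Brown and Low (1996). Overlap calculations for structured alternatives appear in Addario-Berry et al. (2010). Writing a Gaussian maximum as an optimal coupling goes back to Fernique. The passage from a dual solution to a hard distribution, at a logarithmic cost, parallels Frankston et al. (2021), although the proofs differ.

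Section 2 gives the framework and the general results. Section 3 treats all-subset regression, factorial models and logistic regression. Section 4 discusses what remains open. Proofs are in the Appendix.

## 2 General Framework

### 2.1 Notation and Set-up

Consider the model
$$y=X_0\theta+X\gamma+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),$$
where $(X_0,X)$ has full column rank and $\sigma$ is known. Write $\beta=(\theta,\gamma)$. The vector $\theta$ is in every model, while the components of $\gamma\in\mathbb R^q$ are optional. The focus parameter is $\mu=x_0^\top\theta+x^\top\gamma$.

A set $S\subset\{1,\dots,q\}$ is *correct* at $\beta$ if $\gamma_j=0$ for all $j\notin S$. The candidate set $\mathcal M$ is an arbitrary family of $M\ge1$ such sets. Let $\hat\mu_S$ be the least squares estimator of $\mu$ in model $S$, and let $v_S$ be its variance. For $S=\emptyset$ we write $\hat\mu_0$ and $v_0$, and we assume $v_0>0$.

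Let $\hat\gamma\sim N(\gamma,\Omega)$ be the full model estimator. It is independent of $\hat\mu_0$, and
$$\mathbb E\hat\mu_0=\mu-\omega^\top\gamma,\qquad \omega=x-X^\top X_0(X_0^\top X_0)^{-1}x_0 .$$
Let $\nu$ be the largest eigenvalue of the correlation matrix of $\hat\gamma$, and let $\kappa$ be the condition number of that matrix. Put $d_j=\pm(\nu\Omega_{jj})^{1/2}$, with the sign of $\omega_j$. Define $z_j=\hat\gamma_j/d_j$, $\delta_j=\gamma_j/d_j$ and $a_j=d_j\omega_j\ge0$. Then
$$\hat\mu_0\sim N(\mu-a^\top\delta,\ v_0),\qquad z\sim N(\delta,\Gamma),\qquad \kappa^{-1}I\preceq\Gamma\preceq I. \tag{2.1}$$
Let $a_S$ be $a$ with its entries outside $S$ set to zero. The least squares estimator of the free components of $\delta$ in model $S$ has covariance $\{(\Gamma^{-1})_{SS}\}^{-1}$. Hence
$$v_0+\kappa^{-1}\|a_S\|^2\le v_S\le v_0+\|a_S\|^2. \tag{2.2}$$

Assign a target standard error $r_S>0$ to each candidate. Scale the targets so that $r_S^2\ge v_S$ for all $S$, with equality for at least one. Our object of study is
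$$\rho=\inf_{\hat\mu}\ \max_{S\in\mathcal M}\ \sup_{\beta:\ S\text{ correct}}\ \frac{\mathbb E_\beta(\hat\mu-\mu)^2}{r_S^2}, \tag{2.3}$$
where the infimum is over all estimators. The choice $r_S^2=v_S$ gives the *oracle ratio*. Constant targets give the minimax risk over the union of the models, in units of $\max_Sv_S$. Since $\hat\mu_S$ is minimax in its own model, $\rho\ge1$.

Throughout, $\xi\sim N(0,I_q)$, and $c,C$ are positive absolute constants unless stated otherwise. For vectors, inequalities and the operations $|\cdot|$, $\vee$, $\wedge$ and $(\cdot)_+$ act coordinatewise. We write $\|U\|_{L_2}=(\mathbb EU^2)^{1/2}$.

### 2.2 Main Results

Let
$$\mathcal B_S=\{b\in\mathbb R^q:\ a_S\le b\le a\}.$$
If $b\in\mathcal B_S$ and $S$ is correct, then $\hat\mu_0+b^\top z$ is unbiased. When $\Gamma=I$, these estimators are exactly the fixed-weight averages of the submodels that contain $S$. Define
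$$G(\lambda)=\min_{(b_S)\in\prod_S\mathcal B_S}\ \mathbb E\max_{S\in\mathcal M}\big\{|b_S^\top\xi|-\lambda r_S\big\}. \tag{2.4}$$
This is a convex minimization. The function $G$ is continuous, has $G(0)\ge0$, and decreases at rate at least $\min_Sr_S$. Let $\Lambda$ be its unique zero, and let $(b_S)$ be a minimizer at $\lambda=\Lambda$.

The choice $b_S=a_S$ gives each candidate a small variance, but leaves many different estimators to compare. The choice $b_S=a$ leaves only one, the full model estimator. Program (2.4) finds the best compromise, in which groups of candidates may share an estimator in whole or in part.

Define
$$m_{ST}=\hat\mu_0+(b_S\vee b_T)^\top z,\qquad 
\tilde\mu=\min_{S\in\mathcal M}\max_{T\in\mathcal M}\big\{m_{ST}+50\Lambda(r_S-r_T)\big\}. \tag{2.5}$$

**Theorem 1.** *Let $L=\log\{8\log_2(2M)\}$. For every design, focus parameter, candidate set and choice of targets,*
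$$\max\Big\{1,\ \frac{\Lambda}{5\sqrt{\kappa L}}\Big\}\ \le\ \sqrt\rho\ \le\ 1+105\Lambda. \tag{2.6}$$
*Moreover, at every $\beta$, whether or not some candidate is correct,*
$$\|\tilde\mu-\mu\|_{L_2}\le\min_{S\in\mathcal M}\Big\{(1+105\Lambda)\,r_S+\sum_{j\notin S}|\omega_j\gamma_j|\Big\}. \tag{2.7}$$

The factor $L$ is at most $\log(8q+8)$, and it is about $5.5$ for $2^{30}$ candidates. Since the targets are arbitrary, the theorem describes the whole set of attainable worst-case risk profiles across the candidates, up to a factor of order $\kappa L$. The lower bound uses only parameters with $\delta\ge0$. Thus knowing the signs of all optional coefficients also improves the ratio by at most a factor of this order.

The factor $L$ in (2.6) cannot be replaced by anything of smaller order than $L/\log L$. To see this, let $\Gamma=I$, $a_j=v_0=1$ and $r_S^2=v_S$, and let $\mathcal M$ consist of all sets of size $s\asymp(q/\log q)^{1/2}$. By convexity and symmetry, we may take $b_S$ equal to a common value $t$ outside $S$. Considering $t\ge1/2$ and $t<1/2$ separately gives
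$$\Lambda\sqrt{1+s}\ge c\min\{\sqrt q,\ s\sqrt{\log(q/s)}\}.$$
The minimax MSE for the sum of an $s$-sparse vector in unit white noise has order $s^2\log(1+q/s^2)$ (Collier et al., 2017). Hence $\Lambda^2/\rho\ge c\log q/\log\log q$, while $L\asymp\log q$.

### 2.3 Connection to Donoho (1994)'s Development

Over a convex set, the minimax risk of a linear functional is found by balancing the worst-case bias and the standard deviation of one linear estimator. Our argument extends this principle to nonconvex sets. One estimator is replaced by a family, and the standard deviation by the Gaussian width of the family.

A nonempty set $\Theta\subset\mathbb R^q$ is *solid orthosymmetric* if $\delta\in\Theta$ and $|\delta'|\le|\delta|$ imply $\delta'\in\Theta$. Examples are unions of submodels, unions of boxes centered at zero, and $\ell_p$ balls with $p<1$. For $a\ge0$ put
$$W=\inf_{\mathcal T}\Big\{\mathbb E\max_{b\in\mathcal T}|b^\top\xi|+\sup_{\delta\in\Theta}\ \min_{b\in\mathcal T}\,(a-b)^\top|\delta|\Big\},$$
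where $\mathcal T$ ranges over the nonempty compact subsets of $\{b:0\le b\le a\}$.

**Theorem 2.** *Let $z\sim N(\delta,I_q)$, and let $R$ be the minimax MSE for estimating $a^\top\delta$ over a solid orthosymmetric set $\Theta$. Then*
$$\frac{W}{10\sqrt{\log(16q)}}\le\sqrt R\le3W .$$

### 2.4 Selection of Weights

The estimator (2.5) yields ordinary model weights. Let $\hat\mu_{\rm ave}$ be the point of $[\min_S\hat\mu_S,\max_S\hat\mu_S]$ nearest to $\tilde\mu$. Then $\hat\mu_{\rm ave}=\sum_{S\in\mathcal M}\hat w_S\hat\mu_S$, with nonnegative weights that sum to one. For every $S$, it lies between $\tilde\mu$ and $\hat\mu_S$, so
$$(\hat\mu_{\rm ave}-\mu)^2\le(\tilde\mu-\mu)^2+(\hat\mu_S-\mu)^2 .$$
Its ratio in (2.3) is therefore at most $1+(1+105\Lambda)^2$. The same device applies to any estimator, so restricting to convex averages of the candidates increases $\rho$ by at most one.

The weights of Mitra et al. (2018) behave differently. With $\sigma$ known, they minimize over the simplex
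$$\hat Q(w)=\Big(\sum_Sw_S\hat\mu_S-\hat\mu_{\rm full}\Big)^2+{\rm var}\Big(\sum_Sw_S\hat\mu_S\Big).$$

**Proposition 1.** *If the full model is a candidate, the estimator with these weights has MSE at least $v_{\rm full}/4$ at every $\beta$.*

Its oracle ratio is thus at least $v_{\rm full}/(4\min_Sv_S)$. The next section shows that this can be much larger than $\rho$.

## 3 The Oracle Ratio in Regression Models

In this section $r_S^2=v_S$.

### 3.1 Linear Regression with All Subsets

Let $\mathcal M$ contain all $2^q$ subsets. Choose units in which $v_0=1$, order the loadings so that $a_1\ge\dots\ge a_q$, and put $A_k=\sum_{j\ge k}a_j^2$. Define
$$\Phi=1+\log(1+A_1)+\max_{k:\,a_k>0}\Big\{\frac{A_k}{a_k^2}\log(1+a_k^2A_k)\Big\}^{1/2}, \tag{3.1}$$
where an empty maximum is zero.

The estimator needs no enumeration of models. Add independent $N(0,I-\Gamma)$ noise to $z$ to obtain $z^\circ\sim N(\delta,I)$. Let ${\rm soft}(u,\tau)={\rm sign}(u)(|u|-\tau)_+$. For integers $0\le l\le\lceil\log_2(1+A_1)\rceil$ put
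$$\tau_l=(\Phi/2^l)^{1/2},\qquad \pi_l=C_0(\Phi2^l)^{1/2},\qquad m_l=\hat\mu_0+\sum_ja_j\,{\rm soft}(z_j^\circ,\tau_la_j),$$
where $C_0$ is a sufficiently large absolute constant. Set
$$\check\mu=\min_i\max_l\{m_{i\vee l}+\pi_i-\pi_l\}.$$
Averaging over the added noise removes the randomization without increasing the MSE.

**Theorem 3.** *For every design and focus parameter, $c\,\Phi/\kappa\le\rho\le C\kappa\Phi$. Moreover, at every $\beta$,*
$$\|\check\mu-\mu\|_{L_2}\le\min_S\Big[C\{\Phi(1+\|a_S\|^2)\}^{1/2}+\sum_{j\notin S}|\omega_j\gamma_j|\Big]. \tag{3.2}$$

For bounded $\kappa$, the oracle ratio is therefore bounded if and only if $v_{\rm full}/v_0$ is bounded. If all $a_j$ are of order one, it has order $(q\log q)^{1/2}$, in agreement with the adaptive rate of Collier et al. (2018). The plug-in weights then have ratio at least of order $q$. If instead $a_j=j^{-\alpha}$ with $0<\alpha<1/2$, the formula gives $(q\log q)^{1/2}$ for $\alpha<1/4$ and $q^{1-2\alpha}$ for $\alpha\ge1/4$. In the latter range, the full model already has the optimal order.

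The same formula covers an oracle that trades bias against variance. For $t\in[0,\infty]^q$, let $R^*(t)$ be the minimax MSE of an analyst who knows that $|\delta|\le t$. Following Armstrong et al. (2025), define the optimal adaptation regret as
$$\rho^*=\inf_{\hat\mu}\ \sup_t\ \sup_{\beta:\,|\delta|\le t}\ \mathbb E_\beta(\hat\mu-\mu)^2/R^*(t).$$

**Corollary 1.** *For any number $q$ of restrictions, $c\,\Phi/\kappa\le\rho^*\le C\kappa\Phi$.*

### 3.2 Factorial Models

Consider a full two-level factorial design in $m$ factors, and let $\mu$ be the mean response at one corner. The intercept is always included. The optional regressors are the main effects and the interactions of order at most $d$. For each set $F$ of factors there is a candidate $S_F$, containing all terms that involve only factors in $F$. Thus $M=2^m$ and $q\asymp m^d$.

**Corollary 2.** *For fixed $d$ and large $m$, with constants depending only on $d$,*
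$$c\,m^{d/(d+1)}\le\rho\le C\,m^{d/(d+1)}\log m .$$

With two-factor interactions, the optimal ratio is $m^{2/3}$ up to a logarithm. A union bound over the candidates gives order $m$, and the plug-in weights give at least order $m^2$.

### 3.3 Logistic Regression and Other Likelihood Models

Model (2.1) is also the limit experiment of Hjort and Claeskens (2003), so our lower bounds apply to their limiting risks. The upper bound extends to fixed parameters, with no local assumption.

Let the data be independent and identically distributed, and let $q$, $\mathcal M$ and $\beta$ be fixed. Suppose that $\sqrt n(\hat\mu_{\rm full}-\mu,\ \hat\gamma-\gamma)$ converges in law to $N(0,\Sigma)$, where $\Sigma$ is nonsingular and can be estimated consistently. Under the usual regularity conditions, this covers a predicted probability in logistic regression with an intercept.

Let $\Omega$ be the block of $\Sigma$ belonging to $\hat\gamma$. Let $\omega$ and $v_0$ be the coefficients and the residual variance in the regression of the first limit coordinate on the others. These define $a$, $v_S$ and $\Lambda$ as before. For maximum likelihood, $v_S$ is the asymptotic variance of the oracle when $S$ is correct.

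Compute these quantities and $(b_S)$ from an estimate of $\Sigma$ based on a separate subsample, of size $n_0\to\infty$ with $n_0=o(n)$. Then use (2.5) with $\hat\mu_0=\hat\mu_{\rm full}-\omega^\top\hat\gamma$ and with the penalties divided by $\sqrt n$.

**Corollary 3.** *If $S\in\mathcal M$ is correct, then for every $K<\infty$,*
$$\limsup_{n\to\infty}\mathbb E\min\{n(\tilde\mu-\mu)^2,K\}\le(1+105\Lambda)^2v_S .$$

## 4 Discussion

In a well-conditioned linear model, how closely model averaging can approach the oracle can be assessed before the responses are seen. The number $\Lambda$ depends only on the design, the focus parameter and the candidate set. It can therefore also be used to compare proposed candidate sets.

Some gaps remain. For general candidate sets we determine $\rho$ only up to a factor of order $\kappa L$. Removing $L$ needs a different index, as the example in Section 2.2 shows, and we have one only for all subsets. The bounds become weak under severe collinearity. Program (2.4) has up to $Mq$ variables, so large families need symmetry or other structure to be tractable. Finally, the constants are those given by short proofs, and the penalties should be calibrated by simulation before practical use.

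## Appendices

### A.1 Preliminary Lemmas

We use Sion's (1958) minimax theorem and two facts about Gaussian vectors.

* **Sudakov–Fernique inequality** (in the form of Vitale, 2000). Let $U,V$ be centered Gaussian vectors with $\mathbb E(U_i-U_j)^2\le\mathbb E(V_i-V_j)^2$ for all $i,j$. Then $\mathbb E\max_i(U_i-s_i)\le\mathbb E\max_i(V_i-s_i)$ for all constants $s_i$.
* **Borell's (1974) lemma.** If $N$ is a seminorm and $\mathbb P\{N(\xi)>t\}\le\alpha<1/2$, then $\mathbb P\{N(\xi)>ut\}\le\{\alpha/(1-\alpha)\}^{(u+1)/2}$ for $u\ge1$.

**Lemma 1.** *Let $\phi$ be a 1-Lipschitz map of $[0,\infty)^q$ with $0\le\phi(b)\le b$. For finitely many vectors $b_i\ge0$ and constants $s_i$,*
$$\mathbb E\max_i\{|\phi(b_i)^\top\xi|-s_i\}\le\mathbb E\max_i\{|b_i^\top\xi|-s_i\}.$$

*Proof.* We have $\|\phi(b)-\phi(b')\|\le\|b-b'\|$ and $\|\phi(b)+\phi(b')\|\le\|b+b'\|$. Apply the Sudakov–Fernique inequality with indices $(i,\pm)$. ∎

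**Lemma 2.** *Let $s_i>0$ and $s=\min_is_i$. If $\mathbb E\max_i\{|c_i^\top\xi|-s_i\}\le0$, then $Y=\max_i(|c_i^\top\xi|-50s_i)_+$ satisfies $\|Y\|_{L_2}\le53s$.*

*Proof.* The variable $F=s+\max_i\{|c_i^\top\xi|-s_i\}$ is nonnegative and has mean at most $s$. For $t\ge s$ let $N_t=\max_{i:s_i\le t}|c_i^\top\xi|$. Since $N_t\le F+t$, Markov's inequality gives $\mathbb P(N_t>5t)\le s/(4t)\le1/4$. By Borell's lemma, $\mathbb P(N_t>25t)\le\{s/(3t)\}^3$.

Suppose $x\ge s$ and $Y>50x$. Then $|c_i^\top\xi|>50(s_i+x)$ for some $i$. Let $t$ be the least of $x,2x,4x,\dots$ that is at least $s_i$. Then $t\le2(s_i+x)$, so $N_t>25t$. Summing over the possible $t$ gives $\mathbb P(Y>50x)\le(s/x)^3/20$. Integration yields $\mathbb E(Y/50)^2\le1.1s^2$. ∎

For lower bounds we restrict to $\theta=-(X_0^\top X_0)^{-1}X_0^\top X\gamma$. In this subfamily $\mu=a^\top\delta$, and $z$ is sufficient. A prime on a random vector denotes an independent copy.

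**Lemma 3.** *Let $e(\delta)$ be the root MSE of any estimator in this subfamily. For every finitely supported random vector $\eta$,*
$$\kappa^{-1/2}\,\mathbb E\,a^\top\eta\le\mathbb E\,e(\kappa^{-1/2}\eta)+e(0)\{\mathbb E\exp(\eta^\top\eta')\}^{1/2}.$$

*Proof.* The vector $z$ can be generated from a $N(\delta,\kappa^{-1}I)$ observation by adding noise. So we may regard the estimator as a randomized estimator based on that observation. Use the prior $\delta=\kappa^{-1/2}\eta$. The mean of the estimator under the mixture is at least $\mathbb E\,a^\top\delta-\mathbb E\,e(\delta)$. The likelihood ratio of the mixture to $\delta=0$ has second moment $\mathbb E\exp(\eta^\top\eta')$. By the Cauchy–Schwarz inequality, the same mean is at most $e(0)\{\mathbb E\exp(\eta^\top\eta')\}^{1/2}$. ∎

Finally, for any symmetric array $m_{ij}$, any numbers $\pi_i$ and any index $k$,
$$\Big|\min_i\max_j\{m_{ij}+\pi_i-\pi_j\}-\mu\Big|\le\pi_k+\max_j\{|m_{kj}-\mu|-\pi_j\}. \tag{A.1}$$
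Take $i=k$ to bound the min–max from above, and $j=k$ to bound it from below.

### A.2 Construction of the Prior

The next two lemmas are the core of the paper. Nonnegativity is essential in the first: for a vector of independent random signs, $\zeta^\top\zeta'$ has size $\sqrt q$.

**Lemma 4.** *Let $\zeta\ge0$ be a finitely supported random vector, and let $B\ge1$. Suppose that*
$$\mathbb E\exp(u^\top\zeta)\le2\exp(\|u\|^2/2)\quad\text{for all }u,\qquad \mathbb E\exp\{\|\zeta\|^2/(2B)\}\le2 .$$
*Then, with $\ell=\log(8B)$, we have $\mathbb E\exp\{\zeta^\top\zeta'/(4\ell)\}\le2$.*

*Proof.* We may assume that $\zeta$ is not identically zero. Let $h\ge0$ be a function of $\zeta$ with $\mathbb Eh>0$, and tilt the law of $\zeta$ by $h/\mathbb Eh$. By Jensen's inequality, the tilted law has relative entropy $D\le\log\{\mathbb Eh^2/(\mathbb Eh)^2\}$. Let $u=\mathbb E(h\zeta)/\mathbb Eh$ be its mean. The variational inequality for relative entropy gives
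$$\|u\|^2\le D+\log\mathbb E\exp(u^\top\zeta)\le D+\log2+\|u\|^2/2 .$$
Therefore
$$\|\mathbb E(h\zeta)\|^2\le2(\mathbb Eh)^2\log\frac{2\,\mathbb Eh^2}{(\mathbb Eh)^2}. \tag{A.2}$$

Put $P_k=\mathbb E(\zeta^\top\zeta')^k$ and $N_k=\mathbb E\|\zeta\|^{2k}$. Apply (A.2) to the nonnegative functions $h=\zeta_{j_1}\cdots\zeta_{j_k}$, omitting those that vanish almost surely. Summing over all ordered $k$-tuples, we have
$$\sum(\mathbb Eh)^2=P_k,\qquad\sum\|\mathbb E(h\zeta)\|^2=P_{k+1},\qquad\sum\mathbb Eh^2=N_k .$$
The log-sum inequality now gives
$$P_{k+1}\le2P_k\log(2N_k/P_k),\qquad k\ge0. \tag{A.3}$$

We show by induction that $P_k\le T_k$, where $T_k=k!\,(2\ell)^k$. This holds for $k=0$. The second hypothesis gives $N_k\le2\,k!\,(2B)^k$, so $2N_k/T_k\le4(2B)^k$. If $P_k\le T_k$, then (A.3) and the inequality $x\log(T_k/x)\le T_k/e$ give
$$P_{k+1}\le2T_k\{k\log(2B)+\log4+1/e\}\le2T_k(k+1)\ell=T_{k+1}.$$
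Expanding the exponential bounds the required expectation by $\sum_k2^{-k}=2$. ∎

**Lemma 5.** *Let $t_1,\dots,t_M\in[0,\infty]^q$ and $s_1,\dots,s_M\in\mathbb R$. With the convention $0\cdot\infty=0$, put*
$$H(b)=\mathbb E\max_i\{|b_i^\top\xi|+t_i^\top(a-b_i)_+-s_i\},\qquad H^*=\min_{0\le b_i\le a}H(b).$$
*There is a finitely supported random pair $(J,\eta)$ with $0\le\eta\le t_J$ such that*
$$\mathbb E(a^\top\eta-s_J)=H^*,\qquad \mathbb E\exp\{\eta^\top\eta'/(4\ell)\}\le2 .$$
*The last inequality holds both for $\ell=\log\{8\log_2(2M)\}$ and for $\ell=\log(16q)$.*

*Proof.* *Step 1: removing the upper constraints.* Let $\mathcal C$ be the convex set of arrays with $b_i\ge0$ and with $b_{ij}\ge a_j$ whenever $t_{ij}=\infty$. Replacing $b_i$ by $b_i\wedge a$ leaves $(a-b_i)_+$ unchanged. By Lemma 1 it does not increase $H$. Hence $H^*=\inf_{\mathcal C}H$.

*Step 2: duality.* Consider all randomized rules that observe $\xi$ and choose an index $J$ and a sign $\epsilon$. To each rule associate
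$$p_i=\mathbb P(J=i),\qquad g_i=\mathbb E[\epsilon\,\xi\,1\{J=i\}].$$
The set $\mathcal K$ of these arrays is convex and compact, because it is a continuous linear image of the weakly compact convex set of decision functions in $L_2$. Define
$$F(b;p,g)=\sum_i\{g_i^\top b_i+p_i\,t_i^\top(a-b_i)_+-p_is_i\}.$$
Choosing the maximizing index and sign shows that $H(b)=\max_{\mathcal K}F$. The function $F$ is continuous, convex in $b\in\mathcal C$ and linear in $(p,g)$. By the minimax theorem, some $(p,g)\in\mathcal K$ satisfies $\inf_{\mathcal C}F(\cdot\,;p,g)=H^*$.

If some $g_{ij}$ were negative, letting $b_{ij}\to\infty$ would make this infimum $-\infty$. So $g_i\ge0$ for all $i$. Minimizing coordinatewise gives
$$H^*=\sum_{i:\,p_i>0}p_i\big[a^\top\{(g_i/p_i)\wedge t_i\}-s_i\big].$$
Set $\zeta=g_J/p_J=\mathbb E(\epsilon\xi\mid J)\ge0$ and $\eta=\zeta\wedge t_J$. This proves the first assertion.

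*Step 3: the overlap.* By Jensen's inequality,
$$\mathbb E\exp(u^\top\zeta)\le\mathbb E\exp|u^\top\xi|\le2\exp(\|u\|^2/2).$$
Take $u=g_i/p_i$ and keep only the event $J=i$. This gives $p_i\exp(\|g_i/p_i\|^2/2)\le2$. Thus $\mathbb E\exp(\|\zeta\|^2/2)\le2M$, and by Jensen's inequality the second hypothesis of Lemma 4 holds with $B=\log_2(2M)$. It also holds with $B=2q$, since
$$\mathbb E\exp\{\|\zeta\|^2/(4q)\}\le\mathbb E\exp\{\|\xi\|^2/(4q)\}=\{1-1/(2q)\}^{-q/2}\le2 .$$
Apply Lemma 4 and note that $\eta^\top\eta'\le\zeta^\top\zeta'$. ∎

### A.3 Proof of Theorem 1

*Lower bound.* Apply Lemma 5 with indices $S\in\mathcal M$ and $s_S=\Lambda r_S$. Let $t_S$ be infinite on $S$ and zero elsewhere. Then $H^*=G(\Lambda)=0$. We obtain a random candidate $J$ and a vector $\eta\ge0$, supported on $J$, with $\mathbb E\,a^\top\eta=\Lambda\,\mathbb Er_J$.

Take any estimator, and let $\bar\rho$ be its ratio in (2.3). Every candidate is correct at $\delta=0$, so $e(0)\le\sqrt{\bar\rho}\,\min_Sr_S$. Lemma 3, applied to $\eta/(2\sqrt L)$, gives
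$$\frac{\Lambda\,\mathbb Er_J}{2\sqrt{\kappa L}}\le\sqrt{\bar\rho}\,\big(\mathbb Er_J+\sqrt2\min_Sr_S\big)\le(1+\sqrt2)\sqrt{\bar\rho}\ \mathbb Er_J .$$
Since $2(1+\sqrt2)<5$, the lower bound follows.

*Upper bound.* Fix $\beta$ and $S\in\mathcal M$. Put $e_0=\hat\mu_0-\mathbb E\hat\mu_0$ and $c_T=(b_T-b_S)_+$. Then
$$m_{ST}-\mu=e_0+(b_S+c_T)^\top(z-\delta)-\{a-(b_S\vee b_T)\}^\top\delta .$$
Since $a_S\le b_S\vee b_T\le a$, the last term has absolute value at most $\sum_{j\notin S}|\omega_j\gamma_j|$. By (A.1),
$$|\tilde\mu-\mu|\le50\Lambda r_S+|e_0|+|b_S^\top(z-\delta)|+\max_T\{|c_T^\top(z-\delta)|-50\Lambda r_T\}_++\sum_{j\notin S}|\omega_j\gamma_j|. \tag{A.4}$$

The equation $G(\Lambda)=0$ implies $\mathbb E|b_S^\top\xi|\le\Lambda r_S$, so $\|b_S\|\le\sqrt{\pi/2}\,\Lambda r_S$. If $\Lambda=0$, all $b_T$ vanish and (2.7) is immediate. Otherwise, Lemma 1 with $\phi(b)=(b-b_S)_+$ gives
$$\mathbb E\max_T\{|c_T^\top\xi|-\Lambda r_T\}\le0 .$$
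The square of the fourth term in (A.4) is a convex function of $z-\delta$. Because $\Gamma\preceq I$, its expectation does not decrease when $z-\delta$ is replaced by $\xi$. By Lemma 2, that term has $L_2$ norm at most $53\Lambda r_S$.

Finally, $\|e_0\|_{L_2}=\sqrt{v_0}\le r_S$. Adding the bounds proves (2.7), and hence the upper bound in (2.6). ∎

### A.4 Proof of Theorem 2

*Upper bound.* Fix $\mathcal T$ and put $w=\mathbb E\max_{b\in\mathcal T}|b^\top\xi|$. Every $b\in\mathcal T$ has $\|b\|\le\sqrt{\pi/2}\,w$. Use the estimator $\min_{b\in\mathcal T}\max_{\tilde b\in\mathcal T}(b\vee\tilde b)^\top z$. By (A.1), for every $b^*\in\mathcal T$ its absolute error is at most
$$(a-b^*)^\top|\delta|+|b^{*\top}\xi|+\max_{b\in\mathcal T}|(b-b^*)_+^\top\xi| .$$
The last term has mean at most $w$, by Lemma 1 and finite approximation. Its variance is at most $\pi w^2/2$, by the Gaussian Poincaré inequality. The two random terms together therefore have $L_2$ norm at most $3w$. Optimizing over $b^*$ and $\mathcal T$ gives $\sqrt R\le3W$.

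*Lower bound.* Put $\ell=\log(16q)$. Take a sequence $t_1,t_2,\dots$ that is dense in $\Theta\cap[0,\infty)^q$. Apply Lemma 5 to its first $M$ terms, with $s_i=0$. Since $\Theta$ is solid, it contains $0$ and $\eta/(2\sqrt\ell)$. Lemma 3 with $\kappa=1$ gives $H^*\le5\sqrt{\ell R}$.

Let $\mathcal T_M$ be the set of minimizing vectors $b_1,\dots,b_M$. Both terms inside the maximum defining $H$ are nonnegative. Hence
$$\mathbb E\max_{b\in\mathcal T_M}|b^\top\xi|\le5\sqrt{\ell R},\qquad \min_{b\in\mathcal T_M}(a-b)^\top t_i\le5\sqrt{\ell R}\quad(i\le M).$$
A subsequence of $(\mathcal T_M)$ converges in the Hausdorff metric to a compact set $\mathcal T$, and both inequalities pass to the limit. By continuity, the second extends from the $t_i$ to all $|\delta|$ with $\delta\in\Theta$. Thus $W\le10\sqrt{\ell R}$. ∎

### A.5 Proof of Theorem 3

*Upper bound.* Let $A(x)=\sum_ja_j^2\,1\{a_j^2\le x\}$. We first show that
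$$A(v/\Phi)\le\Phi v/\log(1+v),\qquad v>0. \tag{A.5}$$
Assume that the left side is positive, and write it as $\Phi vy$. It equals $A_k$ for some $k$ with $0<a_k^2\le v/\Phi$. The function $x\mapsto x^{-1}\log(1+xA_k)$ is decreasing, so (3.1) gives $y\log(1+yv^2)\le1$. If $y>1/v$, this implies $y\le1/\log(1+v)$. If $y\le1/v$, the same bound is immediate.

Put $V_l=\sum_ja_j^2\exp(-\tau_l^2a_j^2/2)$. Grouping the terms according to $\lceil\tau_l^2a_j^2\rceil$ and using (A.5), we get
$$V_l\le\sum_{k\ge1}e^{-(k-1)/2}A(k2^l/\Phi)\le C\,\Phi2^l/(l+1). \tag{A.6}$$

Let $\varphi$ be the standard normal density. For $|s|\le\tau$, the inequality $\cosh u-1\le u^2e^{|u|}/2$ gives
$$\mathbb E\exp\{s\,{\rm soft}(\xi_1,\tau)\}-1=2\int_0^\infty(\cosh sx-1)\varphi(x+\tau)\,dx\le\tfrac12s^2e^{-\tau^2/2}.$$
Fix $S$, write $\xi=z^\circ-\delta$, and put $U_l=\sum_{j\notin S}a_j\,{\rm soft}(\xi_j,\tau_la_j)$. By independence, $\mathbb E\exp(uU_l)\le\exp(u^2V_l/2)$ for $|u|\le\tau_l$.

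Take $u=(l+1)/\{2(\Phi2^l)^{1/2}\}$. This is allowed, because $l+1\le\log_2(1+A_1)+2\le2\Phi$. By (A.6), if $C_0$ is large enough,
$$\mathbb E(|U_l|-\pi_l)_+^2\le4u^{-2}\exp(u^2V_l/2-u\pi_l)\le C\,\Phi2^{-l}.$$
Hence $\max_l(|U_l|-\pi_l)_+$ has $L_2$ norm at most $C\sqrt\Phi$.

Let $i$ be the least index with $2^i\ge1+\|a_S\|^2$. Soft thresholding moves its argument by at most the threshold, and its slope lies in $[0,1]$. So for $l\ge i$,
$$|m_l-\mu|\le|e_0|+|a_S^\top\xi|+\tau_l\|a_S\|^2+|U_l|+\sum_{j\notin S}a_j|\delta_j|,$$
and $\tau_l\|a_S\|^2\le(\Phi2^i)^{1/2}$. By (A.1),
$$|\check\mu-\mu|\le2\pi_i+\max_{l\ge i}\{|m_l-\mu|-\pi_l\}.$$
Since $2^i\le2(1+\|a_S\|^2)$, this proves (3.2). Together with (2.2), it gives $\rho\le C\kappa\Phi$.

*Lower bound.* Let $\eta$ be supported on a random set $J$. Lemma 3 and (2.2) give
$$\mathbb E\,a^\top\eta\le\sqrt{\kappa\rho}\,\Big[(1+\mathbb E\|a_J\|^2)^{1/2}+\{\mathbb E\exp(\eta^\top\eta')\}^{1/2}\Big]. \tag{A.7}$$
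First take $\eta$ nonrandom and proportional to $a$, with $\|\eta\|^2=\log(1+A_1)$. Together with $\rho\ge1$, this yields
$$\kappa\rho\ge c\{1+\log(1+A_1)\}. \tag{A.8}$$

Next fix $k$ with $a_k>0$. Put $N=A_k/a_k^2\ge1$, $x=a_k^2A_k$ and $\ell=\log(1+x)$. It remains to show that $\kappa\rho\ge c\sqrt{N\ell}$. Include each $j\ge k$ in $J$ independently with probability $p$, and set $\eta=a_J/a_k$. The entries of $\eta$ are at most one, so
$$\mathbb E\,a^\top\eta=pA_k/a_k,\qquad\mathbb E\|a_J\|^2=pA_k,\qquad\mathbb E\exp(\eta^\top\eta')\le\exp(2p^2N).$$

* If $x\le1$, take $p=N^{-1/2}$. Then $pA_k=\sqrt x\le1$, and (A.7) gives $\kappa\rho\ge cA_k=c\sqrt{Nx}\ge c\sqrt{N\ell}$.
* If $x>1$ and $\ell\le N$, take $p=\frac12(\ell/N)^{1/2}$. Then $pA_k=\frac12\sqrt{\ell x}$. Both $1+pA_k$ and $\exp(2p^2N)=\sqrt{1+x}$ are at most $CpA_k$. So (A.7) gives $\kappa\rho\ge cpN=\frac c2\sqrt{N\ell}$.
* If $\ell>N$, then $\sqrt{N\ell}\le\ell\le2\log(1+A_1)$, and (A.8) suffices. ∎

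### A.6 Proofs of Proposition 1 and the Corollaries

*Proposition 1.* Write $\hat\mu_{\rm full}=f^\top y$. For the observed data, write the selected average as $g^\top y$, where $g$ is the weighted average of the candidates' coefficient vectors. Let $\Delta=(g-f)^\top y$. Moving a fraction $t$ of the weight to the full model changes the criterion to
$$(1-t)^2\Delta^2+\sigma^2\|g+t(f-g)\|^2 .$$
Its derivative at $t=0$ is nonnegative, so $\Delta^2\le\sigma^2g^\top(f-g)\le\sigma^2\|f\|^2/4=v_{\rm full}/4$. The triangle inequality in $L_2$ completes the proof. ∎

*Corollary 1.* If $t$ is infinite on $S$ and zero elsewhere, then $R^*(t)=v_S$. Hence $\rho^*\ge\rho$.

For the upper bound, fix $t$ and ignore the coordinates with $a_j=0$. If $\|t\|\le1$, let $\eta=t$ and $S=\emptyset$. Otherwise choose $u>0$ so that $\eta=(ua)\wedge t$ has norm one, and let $S=\{j:ua_j\le t_j\}$. In the second case $a^\top\eta\ge1/u\ge\|a_S\|$. So in both cases
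$$a^\top\eta\ge\max\Big\{\|a_S\|,\ \sum_{j\notin S}a_jt_j\Big\}.$$
Lemma 3 with this nonrandom $\eta$ gives $(a^\top\eta)^2\le C\kappa R^*(t)$. Also $R^*(t)\ge v_0=1$. By (3.2), the MSE of $\check\mu$ is at most $C\kappa\Phi R^*(t)$ whenever $|\delta|\le t$. ∎

*Corollary 2.* Here $\Gamma=I$, and we may take $a_j=v_0=1$. Then $r_{S_F}^2=1+|S_F|\asymp(1+|F|)^d$. Put $k=\lfloor m^{d/(d+1)}\rfloor$.

For the upper bound, take $b_{S_F}=a_{S_F}$ if $|F|\le k$, and $b_{S_F}=a$ otherwise. For $U\sim N(0,v)$ we have $\mathbb E(|U|-x)_+\le\sqrt v\exp\{-x^2/(2v)\}$. Splitting each penalty $\lambda r_S$ into two halves gives
$$G(\lambda)\le-\lambda/2+\sqrt q\,\big\{(m+1)^k\exp(-\lambda^2/8)+\exp(-c\lambda^2k^d/m^d)\big\}.$$
Since $m^d/k^d\asymp k$, this is negative when $\lambda^2=Ck\log m$. Theorem 1 gives the upper bound.

For the lower bound, let $F$ be a uniform random set of $k$ factors, and let $\eta=\lambda a_{S_F}$ with $\lambda^2=k^{1-d}/2$. With $Z=|F\cap F'|$, we have $\eta^\top\eta'\le\lambda^2Z^d\le Z/2$. If $Z\le e^2k^2/m$, then $\lambda^2Z^d\le e^{2d}$. For integers $h\ge e^2k^2/m$,
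$$\mathbb P(Z\ge h)\le\binom kh(k/m)^h\le e^{-h}.$$
So $\mathbb E\exp(\eta^\top\eta')\le C$, and Lemma 3 gives $\rho\ge c\lambda^2k^d\ge ck$. ∎

*Corollary 3.* The vector $a-(b_S\vee b_T)$ vanishes on $S$, even when $a$ is estimated. So if $S$ is correct,
$$m_{ST}-\mu=(\hat\mu_{\rm full}-\mu)-\{a-(b_S\vee b_T)\}^\top(z-\delta).$$
By (A.1), $\sqrt n\,|\tilde\mu-\mu|$ is bounded by a continuous function of the tuning quantities and of $\sqrt n(\hat\mu_{\rm full}-\mu,\hat\gamma-\gamma)$.

First take a nonrandom sequence of estimates converging to $\Sigma$. The tuning quantities stay in a compact set, so every subsequence has a further subsequence along which they converge. The limit satisfies $b_T\in\mathcal B_T$ and $\mathbb E\max_T\{|b_T^\top\xi|-\Lambda r_T\}=0$ for the true $\Sigma$, because (2.4) is continuous in $(a,r,\lambda)$ and has a unique zero. Along such a subsequence, the continuous mapping theorem and the bound for (A.4) give the claim.

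The actual estimate of $\Sigma$ is consistent and independent of the remaining data. Conditioning on it and using bounded convergence completes the proof. ∎
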